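\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,alltt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\HB}{\hfill$\Box$}
\newcommand{\ra}{\rightarrow}
\newcommand{\sse}{\subseteq}
\newcommand{\rl}[2]{\langle #1,#2\rangle}
\newcommand{\core}{\mathit{core}}
\newcommand{\opt}{\mathit{opt}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\Sr}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lr}{\mathcal{L}}

\title{Generating Smallest Sets of Membership Rules\\ for Constraints of Fixed Arity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the compilation of an explicitly given finite constraint into membership rules that enforce arc consistency. The method of Apt and Monfroy generates all minimal valid rules. Already for ternary constraints these can be exponentially more numerous than necessary.

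We show that for every fixed arity $k$ a set of rules of the least possible cardinality can be generated directly, in time polynomial in this cardinality and in the size of the table. Here a rule may have several conclusions and uses no auxiliary variables. The rules are produced one at a time, in incremental polynomial time, and none is ever withdrawn. The key is a polynomial test of completeness: if a set of valid rules fails to enforce arc consistency, then it fails on domains that can be described by at most $2k-3$ premises and at most $k$ values or tuples.

The exponent of the running time is linear in $k$. We prove that under the Exponential Time Hypothesis this is optimal up to a constant factor. For unbounded arity we prove that testing completeness is coNP-complete, even for Boolean tables.

The positive result extends to Horn theories. For every fixed $k$, the Duquenne--Guigues basis of a list of models with at most $k$ zeros each can be enumerated in incremental polynomial time.
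\end{abstract}

\section{Introduction}

\subsection{Background}

Apt and Monfroy \cite{AM01} proposed to solve constraint satisfaction problems in two phases. First each predefined constraint, given as a table, is compiled into \emph{membership rules} such as
\[
x \in \{0,1\},\ y \in \{2\} \ra z \neq 1 .
\]
Then these rules are applied repeatedly and interleaved with labeling. They proved that the minimal valid membership rules enforce arc consistency and gave an algorithm that generates all of them.

Their experiments exposed two obstacles. The generation can take too long: for Allen's composition table, a ternary constraint over 13 values, it did not finish within a day. And it can yield too many rules: a conjunction in a nine valued logic gave 1294 of them. All constraints in these experiments had arity at most five, so the difficulty came from the size of the domains.

Brand and Apt \cite{BA05} observed that many minimal rules are redundant, because other rules applied in succession have the same effect. In an example reported in \cite{Apt05} only 393 out of 4656 rules survive the removal of the redundant ones. But this removal starts from the full list, and the full list can be exponentially longer than what is left of it.

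This raises a basic question about the approach. \emph{If a constraint has a small rule-based solver, can we find it quickly?}

Membership rules are Horn clauses about removed values, so the question is an instance of the problem of translating characteristic models into a Horn formula \cite{Kha95}. Babin \cite{Bab26} recently proved that this problem has no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$. To our knowledge the known tractable cases, reviewed in Section~\ref{sec:related}, do not cover even the ternary constraints.

\subsection{Overview of Our Approach}

We answer the question positively for every fixed arity. Call a set of valid rules \emph{complete} if it enforces arc consistency. As in \cite{BA05}, a rule may have several conclusions, and a variable may occur both in its premise and in its conclusion. Let $\opt(C)$ be the least cardinality of a complete set for the constraint $C$. Suppose that $C$ has arity $k\geq 2$ and $m$ tuples, and that the sizes of its domains add up to $n$. Our main result is Theorem~\ref{thm:main}:

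\begin{quote}
For every fixed $k$, a complete set of exactly $\opt(C)$ membership rules can be generated in time $O\big((n+m)^{k+2}\,(\opt(C)+1)^{2k-1}\big)$.
\end{quote}

The difficulty is to know when to stop. A set of rules is incomplete if there are domains on which no rule removes anything, although some value has no supporting tuple. We call such a choice of domains a \emph{gap}. There are exponentially many candidates, and even a minimal gap can contain many unsupported values, each of which blocks the rules that would remove another.

We exploit this mutual blocking. In a minimal gap we trace it backwards, contracting cycles as they appear. Unless the gap is small, this yields at most $2k-3$ rules and an unsupported value $w$ with the following property. If we enlarge the gap by all values that the premises of these rules allow, then any tuple supporting $w$ has to use $k$ values of the original gap. A tuple has only $k$ values, so it would lie in the original gap, which is impossible. Hence $w$ stays unsupported in the enlarged domains, and the rules still fail to remove it. The enlarged domains have a short description, so they can be found by exhaustive search.

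The same test, applied to a contracted table, extends a gap to a maximal one. Closing maximal gaps one after another then yields a smallest complete set. This last step is a standard idea from formal concept analysis.

We also show that the dependence on the arity is necessary. Under the Exponential Time Hypothesis the exponent has to grow linearly with $k$ (Theorem~\ref{thm:eth}). For unbounded arity no output-polynomial algorithm exists unless $\mathrm{P}=\mathrm{NP}$, even for Boolean constraints (Theorem~\ref{thm:boolean}). Both lower bounds apply also to algorithms that may return any complete set.

Finally, we draw two consequences for fixed $k$. Within output-polynomial time one can obtain a complete, non-redundant set of at most $n\cdot\opt(C)$ rules that are minimal in the sense of \cite{AM01}, provided $C$ is non-empty. And the translation from models to a Horn formula is feasible in incremental polynomial time when each model has at most $k$ zeros.

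\subsection{Organization of the Paper}

Section~\ref{sec:computing} fixes the meaning of the rules, and Section~\ref{sec:example} shows by an example why $\opt(C)$ is the right yardstick. In Section~\ref{sec:gaps} we pass to a slightly more general setting that the proofs require. Section~\ref{sec:testing} contains the test of completeness and Section~\ref{sec:generating} the generation algorithm. The lower bounds are proved in Section~\ref{sec:arity} and the two consequences in Section~\ref{sec:applications}. We compare our results with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conclusions}.

\section{Computing with Rules}
\label{sec:computing}

Consider variables $x_1,\ldots,x_k$, where $k\geq 2$, with finite non-empty domains $D_1,\ldots,D_k$. A \emph{constraint} $C\sse D_1\times\cdots\times D_k$ is given by the list of its $m$ tuples. Put
\[
V_i:=\{x_i\}\times D_i,\qquad V:=V_1\cup\cdots\cup V_k,\qquad n:=|V|.
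\]
We call the elements of $V$ \emph{values} and the subsets of $V$ \emph{states}. The domain of $x_i$ in the state $X$ is $X[x_i]:=\{a\mid (x_i,a)\in X\}$. A state is \emph{proper} if all its domains are non-empty. We identify a tuple $(a_1,\ldots,a_k)$ with the state $\{(x_1,a_1),\ldots,(x_k,a_k)\}$.

A \emph{membership rule}, in short a \emph{rule}, has the form
\[
x_1\in S_1,\ldots,x_k\in S_k\ \ra\ y_1\neq a_1,\ldots,y_l\neq a_l ,
\]
where $S_i\sse D_i$ and $(y_j,a_j)\in V$. We omit the conditions with $S_i=D_i$. In a premise, $x_i=a$ stands for $x_i\in\{a\}$ and $x_i\neq a$ for $x_i\in D_i-\{a\}$. An \emph{equality rule} has only conditions of the form $x_i=a$.

The rule is applicable to a state $X$ if $X[x_i]\sse S_i$ for all $i$, and it then removes the values $(y_j,a_j)$ from $X$. This is the interpretation implemented in \cite{AM01} and \cite{BA05}. It is convenient to write the rule as the pair $\rl{P}{Q}$, where
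\[
P:=\{(x_i,a)\in V\mid a\notin S_i\},\qquad Q:=\{(y_1,a_1),\ldots,(y_l,a_l)\}.
\]
It then reads: once all values in $P$ are gone, remove the values in $Q$. Every pair of subsets of $V$ represents a rule.

\begin{definition}\label{def:basic}\mbox{}
\begin{itemize}
\item A state $X$ \emph{violates} $\rl{P}{Q}$ if $X\cap P=\emptyset$ and $X\cap Q\neq\emptyset$. It is \emph{closed under} a set of rules if it violates none of them.
\item A rule is \emph{valid} if no tuple of $C$ violates it.
\item A state is \emph{arc consistent} if it is a union of tuples of $C$.
\item A set $\R$ of valid rules is \emph{complete} if every proper state closed under $\R$ is arc consistent.
\item $\opt(C)$ is the least cardinality of a complete set of rules. \HB
\end{itemize}
\end{definition}

Only proper states matter for completeness, since a solver reports a failure when a domain becomes empty. A \emph{computation} repeatedly applies a violated rule until none is left. The following facts are well known.

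\begin{note}\label{not:closure}
Let $\R$ be a set of $s$ rules. A union of states closed under $\R$ is closed under $\R$. So each state $X$ has a largest closed subset $\R(X)$. Every computation from $X$ ends in $\R(X)$, and $\R(X)$ can be computed in time $O(n(s+1))$.
\end{note}
\begin{proof}
If a union violates $\rl{P}{Q}$, then so does each of its members that meets $Q$. If $X$ violates a rule $\rl{P}{Q}$ of $\R$, then each closed subset of $X$ misses $P$, hence misses $Q$, and so survives the application of the rule. For the time bound keep for each rule a counter of the remaining elements of $P$, as in \cite{DG84}.
\end{proof}

If $\R$ is complete and $X$ includes a tuple of $C$, then $\R(X)$ is the largest arc consistent subset of $X$. If $X$ includes no tuple, then $\R(X)$ has an empty domain. So attaching a complete set to each constraint of a constraint satisfaction problem enforces arc consistency on it.

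A rule with a single conclusion $y\neq a$, in whose premise $y$ does not occur, is \emph{minimal} if it is valid, some tuple of $C$ satisfies its premise, and no set $S_i$ can be enlarged without losing validity. These are the minimal valid rules of \cite{AM01}.

\section{An Example}
\label{sec:example}

Take the variables $x,y$ with the domain $[0..d]$ and $z$ with the domain $\{0,1\}$. Let
\[
C:=\{(0,0,0)\}\cup\{(i,i,1)\mid i\in[1..d]\}.
\]
For each non-empty proper subset $S$ of $[1..d]$ the rule
\[
x\in \{0\}\cup S,\ y\in[0..d]-S\ \ra\ z\neq 1
\]
is minimal. So there are at least $2^d-2$ minimal rules. Yet the following $2d+6$ rules form a complete set:
\[
\begin{array}{lll}
x\neq i\ra y\neq i, \qquad & y\neq i\ra x\neq i, & \mbox{for } i\in[0..d],\\
x\neq 0\ra z\neq 0, & z=1\ra x\neq 0,\\
x=0\ra z\neq 1, & z=0\ra x\neq 1,\ldots,x\neq d.\quad
\end{array}
\]
Indeed, in a closed state $x$ and $y$ have the same domain, $z$ has the value $0$ iff $x$ has it, and $z$ has the value $1$ iff $x$ has a positive value. So any method that lists all minimal rules and then prunes them takes time exponential in $n+m+\opt(C)$.

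Now let $x,y$ range over $[1..d]$ and take
\[
C':=\{(i,j,0)\mid i\neq j\}\cup\{(i,i,1)\mid i\in[1..d]\}.
\]
For a non-empty proper subset $S$ of $[1..d]$ let $X_S$ be the state with the domains $S$, $[1..d]-S$ and $\{0,1\}$. Its only value that belongs to no tuple included in $X_S$ is $(z,1)$. So $X_S$ violates some rule of each complete set. For $S\neq S'$ the state $X_S\cup X_{S'}$ is a union of tuples and hence violates no valid rule. But a rule violated by two states is violated by their union. Consequently $\opt(C')\geq 2^d-2$.

So no generation algorithm is polynomial in the size of the table alone. What we can ask for is an algorithm that is slow only when, as for $C'$, many rules are really needed.

\section{Supports and Gaps}
\label{sec:gaps}

We shall have to delete values from the tuples of a table, and the result is no longer a table. Therefore we work with arbitrary families of small sets.

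\begin{definition}\mbox{}
\begin{itemize}
\item A \emph{support system of rank $k$} consists of a finite set $V$ and a family $\G$ of subsets of $V$, called \emph{supports}, each with at most $k$ elements. We put $n:=|V|$ and $m:=|\G|$.
\item For $X\sse V$, $\core(X)$ is the union of the supports included in $X$. We call $X$ \emph{supported} if $\core(X)=X$.
\item Rules $\rl{P}{Q}$, their violation and the closed sets are defined as before. A rule is \emph{valid} if no support violates it.
\item A \emph{gap} of a set $\R$ of valid rules is a set that is closed under $\R$ and is not supported.
\item The \emph{rule of} a set $X$ is $\rho(X):=\rl{V-X}{X-\core(X)}$. \HB
\end{itemize}
\end{definition}

Note~\ref{not:closure} holds in this setting with the same proof. The rule $\rho(X)$ is valid, because a support that misses $V-X$ is included in $\core(X)$.

The tuples of a constraint of arity $k$ form a support system of rank $k$, in which the supported sets are the arc consistent states. To model failure we use the $k$ valid \emph{failure rules}
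\[
\F_C:=\{\rl{V_i}{V}\mid i\in[1..k]\}.
\]
A state is closed under $\F_C$ iff it is proper or empty. Hence a set $\R$ of valid rules \emph{is complete iff $\R\cup\F_C$ has no gap}.

\begin{note}\label{not:gaps}
Let $\R$ be a set of valid rules.
\begin{enumerate}
\item[(i)] Every supported set is closed under $\R$. Hence $\core(X)\sse\R(X)$ for all $X$.
\item[(ii)] If $\R(X)\neq\core(X)$, then $\R(X)$ is a gap.
\item[(iii)] Let $\R'$ be a set of valid rules without gaps. Then $\R$ has no gap iff $\R(V-P)\cap Q=\emptyset$ for all $\rl{P}{Q}\in\R'$.
\end{enumerate}
\end{note}
\begin{proof}
(i) A supported set is a union of supports, and these are closed.

(ii) If $\R(X)$ were supported, it would be included in $\core(X)$.

(iii) If $\R$ has no gap, then $\R(V-P)$ is supported and misses $P$, so it misses $Q$ by (i). Conversely, assume the stated condition and let $X$ be closed under $\R$. If $\rl{P}{Q}\in\R'$ and $X$ misses $P$, then $X\sse\R(V-P)$, so $X$ misses $Q$. Thus $X$ is closed under $\R'$ and hence supported.
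\end{proof}

\section{Testing Completeness}
\label{sec:testing}

In this section we fix a support system of rank $k\geq 2$ and a set $\R$ of $s$ valid rules. We first illustrate that a minimal gap can have arbitrarily many unsupported elements.

\begin{example}\label{exa:cycle}
Take the constraint $x=y$ over the set $D$ of integers modulo $2d$, with the valid rules
\[
y\in D-\{i,i+1\}\ra x\neq i,\qquad x\in D-\{i,i+1\}\ra y\neq i\qquad (i\in D).
\]
The state in which $x$ has the even values and $y$ the odd ones includes no tuple. It is closed, since $(y,1)$ protects $(x,0)$, the value $(x,2)$ protects $(y,1)$, and so on around the cycle. No non-empty proper subset of it is closed, so it is a minimal gap.

Still, the incompleteness can be detected without finding this cycle. It suffices to delete $(y,0)$ from $V$ and to observe that the rules keep $(x,0)$. \HB
\end{example}

We show that a simple witness of this kind always exists.

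\begin{definition}\mbox{}
\begin{itemize}
\item A set is \emph{small} if it is a union of at most $k$ sets, each of which is a singleton or a support.
\item A \emph{test set} is a small set, or a set of the form
\[
A\cup\big(V-(P_1\cup\cdots\cup P_t)\big),
\]
where $A$ is small, $t\leq 2k-3$ and $\rl{P_1}{Q_1},\ldots,\rl{P_t}{Q_t}\in\R$. \HB
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:witness}
$\R$ has a gap iff $\R(Z)\neq\core(Z)$ for some test set $Z$.
\end{theorem}

The ``if'' part is Note~\ref{not:gaps}.ii. For the other part we fix a gap $Y$ that is minimal w.r.t.\ inclusion and put
\[
U:=\core(Y),\qquad W:=Y-U .
\]
So $W$ is non-empty, and no support included in $Y$ meets $W$. We need two lemmas. The first one extracts rules from the minimality of $Y$.

\begin{lemma}\label{lem:delete}
Let $B$ be a non-empty subset of $Y$ such that $U-B$ is supported and $W-B$ is non-empty. Then $\R$ contains a rule $\rl{P}{Q}$ such that $P\cap Y\sse B$ and $Q$ meets $W-B$.
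\end{lemma}
\begin{proof}
The set $Y-B$ meets $W$, so it is not supported. It is a proper subset of $Y$, so it is not a gap. Hence it violates a rule $\rl{P}{Q}$ of $\R$, that is, $P\cap Y\sse B$ and $Q$ meets $Y-B$. The set $U-B$ is supported and misses $P$, so by Note~\ref{not:gaps}.i it misses $Q$. Therefore $Q$ meets $W-B$.
\end{proof}

Given $\Sr\sse\R$, we say that a set $H\sse V$ \emph{obeys} $\Sr$ if for all $\rl{P}{Q}\in\Sr$
\[
H\cap Q\neq\emptyset \quad\mbox{implies}\quad H\cap P\cap Y\neq\emptyset .
\]
The second lemma says that a few rules tie together either $k$ elements of $W$ or all of them.

\begin{lemma}\label{lem:chain}
There are $T\sse W$ and $\Sr\sse\R$ such that $P\cap Y\sse T$ for all $\rl{P}{Q}\in\Sr$ and one of the following holds.
\begin{enumerate}
\item[(A)] $|T|=k$, $|\Sr|\leq 2k-3$, and for some $w\in T$ every set that obeys $\Sr$ and contains $w$ includes $T$.
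\item[(B)] $T=W$, $|W|<k$, $|\Sr|\leq 2|W|-2$, and every set that obeys $\Sr$ and meets $W$ includes $W$.
\end{enumerate}
\end{lemma}
\begin{proof}
We maintain a set $\Sr\sse\R$ and a sequence $B_1,\ldots,B_j$ of disjoint non-empty subsets of $W$, with the union $T$, such that
\begin{enumerate}
\item[(a)] $P\cap Y\sse T$ for all $\rl{P}{Q}\in\Sr$,
\item[(b)] for $i\in[1..j]$, every set that obeys $\Sr$ and meets $B_i$ includes $B_1\cup\cdots\cup B_i$,
\item[(c)] $|\Sr|\leq 2|T|-j-1$.
\end{enumerate}
Initially $\Sr$ is empty, $j=1$ and $B_1$ is an arbitrary singleton included in $W$.

While $|T|<k$ and $B_j\neq W$, we do the following. Lemma~\ref{lem:delete} applies to $B_j$, since $U-B_j=U$. It yields a rule $\rl{P}{Q}$ with $P\cap Y\sse B_j$ and an element $u\in Q\cap(W-B_j)$. We add this rule to $\Sr$. This preserves (a) and (b). Now a set that obeys $\Sr$ and contains $u$ meets $B_j$. So by (b)
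\begin{equation}\label{eq:u}
\mbox{every set that obeys $\Sr$ and contains $u$ includes $B_1\cup\cdots\cup B_j$.}
\end{equation}

\noindent\emph{Case 1.} $u\notin T$.

We append $B_{j+1}:=\{u\}$. By (\ref{eq:u}) property (b) holds for the new set.

\medskip
\noindent\emph{Case 2.} $u\in B_i$ for some $i<j$.

We replace $B_i,\ldots,B_j$ by their union. A set that obeys $\Sr$ and meets this union includes $B_i$, by (b). So it contains $u$, and by (\ref{eq:u}) it includes $T$. Thus (b) holds for the new sequence.

\medskip
In both cases $2|T|-j$ grows by at least one. This restores (c) and shows that the process terminates.

If it stops with $|T|=k$, then, since $k\geq2$, the last step was an instance of Case~1. So $j\geq 2$, and (A) holds with the element of $B_j$ as $w$. Otherwise it stops with $|T|<k$ and $B_j=W$. Then $j=1$ and (B) holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:witness}]
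If $Y$ is small, then it is a test set and $\R(Y)=Y\neq\core(Y)$. So assume that it is not small. We claim that there are $\Sr'\sse\R$, a small set $A\sse Y$ and $w\in W$ such that
\begin{enumerate}
\item[(i)] $|\Sr'|\leq 2k-3$,
\item[(ii)] $P\cap Y\sse A$ for all $\rl{P}{Q}\in\Sr'$,
\item[(iii)] every set that obeys $\Sr'$ and contains $w$ has at least $k$ elements in $Y$.
\end{enumerate}

Take $T$ and $\Sr$ from Lemma~\ref{lem:chain}. In case (A) the claim holds with $\Sr':=\Sr$ and $A:=T$.

In case (B) put $p:=k-|W|$. Write $U=g_1\cup\cdots\cup g_r$, where the $g_i$ are supports and $r$ is as small as possible. Since $Y$ is not small, $r>p$. For $i\in[1..p]$ let $N_i$ consist of the elements of $g_i$ that belong to no other $g_j$. The sets $N_1,\ldots,N_p$ are non-empty, pairwise disjoint and disjoint from $W$. Each $U-N_i$ is supported, being the union of the $g_j$ with $j\neq i$. So Lemma~\ref{lem:delete} yields rules $\rl{P_i}{Q_i}$ such that $P_i\cap Y\sse N_i$ and $Q_i$ meets $W$.

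Let $\Sr'$ be $\Sr$ together with these $p$ rules, let $A:=W\cup g_1\cup\cdots\cup g_p$, and take any $w\in W$. Then $A$ is small, (ii) holds, and
\[
|\Sr'|\leq 2|W|-2+p=k+|W|-2\leq 2k-3 .
\]
A set that obeys $\Sr'$ and contains $w$ includes $W$. Hence it meets each $Q_i$, and therefore each $N_i$. So it has at least $|W|+p=k$ elements in $Y$. This proves the claim.

Let now $P^{*}$ be the union of the sets $P$ with $\rl{P}{Q}\in\Sr'$, and put
\[
Z:=A\cup(V-P^{*}).
\]
By (i) this is a test set. By (ii) we have $Y\sse Z$. Since $Y$ is closed, $Y\sse\R(Z)$, and so $w\in\R(Z)$.

Suppose that $w\in\core(Z)$, that is, $w\in g\sse Z$ for some support $g$. Then $g$ obeys $\Sr'$. Indeed, if $\rl{P}{Q}\in\Sr'$ and $g$ meets $Q$, then by validity $g$ meets $P$, and $g\cap P\sse Z\cap P^{*}\sse A\sse Y$. By (iii), $g$ has at least $k$ elements in $Y$. But $|g|\leq k$, so $g\sse Y$. This contradicts $w\in W$. Hence $w\in\R(Z)-\core(Z)$.
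\end{proof}

The theorem leads to the following algorithm.

\medskip
\noindent\textsc{Gap Detection} algorithm
\begin{alltt}
FOR each test set \(Z\) DO
   IF \(\R(Z)\neq\core(Z)\) THEN RETURN \(\R(Z)\) END
END;
RETURN "no gap"
\end{alltt}

\begin{theorem}\label{thm:test}
For fixed $k\geq 2$, the \textsc{Gap Detection} algorithm returns a gap of $\R$, or reports correctly that none exists, in time $O\big((n+m)^{k+1}(s+1)^{2k-2}\big)$. In particular, completeness can be decided in polynomial time for constraints of any fixed arity.
\end{theorem}
\begin{proof}
Correctness follows from Theorem~\ref{thm:witness} and Note~\ref{not:gaps}.ii. There are $O((n+m)^k(s+1)^{2k-3})$ ways to choose a test set. Each is built and processed in time $O(n(s+1)+m)$, by Note~\ref{not:closure}. For the last claim apply the algorithm to $\R\cup\F_C$.
\end{proof}

\section{Generating a Smallest Set of Rules}
\label{sec:generating}

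A gap $X$ disappears when we add the rule $\rho(X)$. To obtain as few rules as possible we do this only for gaps that are maximal w.r.t.\ inclusion. So we first explain how to enlarge a gap.

\begin{definition}
Let $X$ be closed under a set $\R$ of valid rules. The \emph{contraction by $X$} is the support system on $V-X$ with the supports $g-X$, where $g\in\G$, together with the rules
\[
\R/X:=\{\rl{P}{Q}\in\R\mid P\cap X=\emptyset\}.
\]
\HB
\end{definition}

Since $X$ is closed, the rules of $\R/X$ also satisfy $Q\cap X=\emptyset$. So they are rules on $V-X$, and they are valid in the contraction. The contraction again has rank $k$. Directly from the definitions, for $Y\sse V-X$:
\begin{itemize}
\item $Y$ is closed under $\R/X$ iff $X\cup Y$ is closed under $\R$,
\item $Y$ is supported in the contraction iff $Y\sse\core(X\cup Y)$.
\end{itemize}

\begin{lemma}\label{lem:maximal}
Let $X$ be a gap of $\R$.
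\begin{enumerate}
\item[(i)] If $g$ is a support, $g\not\sse X$ and $X\cup g$ is not supported, then $X\cup g$ is a larger gap.
\item[(ii)] If $Y$ is a gap of $\R/X$ in the contraction, then $X\cup Y$ is a larger gap.
\item[(iii)] If no such $g$ and no such $Y$ exist, then $X$ is a maximal gap.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The set $X\cup g$ is a union of two closed sets.

(ii) This follows from the two equivalences above. Note that $Y$ is non-empty, as it is not supported.

(iii) Let $X\cup Y$ be closed under $\R$, where $\emptyset\neq Y\sse V-X$. Then $Y$ is closed under $\R/X$. It is not a gap, so $Y\sse\core(X\cup Y)$. In particular some support $g\sse X\cup Y$ meets $Y$. By assumption $X\cup g$ is supported, so also $X\sse\core(X\cup Y)$. Hence $X\cup Y$ is supported.
\end{proof}

The algorithm below takes a support system and a set $\F$ of valid rules that are available for free. For a constraint $C$ we use $\F:=\F_C$. Gaps are found by the \textsc{Gap Detection} algorithm.

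\medskip
\noindent\textsc{Smallest Rule Set Generation} algorithm
\begin{alltt}
\(\Lr\) := empty;
WHILE \(\F\cup\Lr\) has a gap DO
   \(X\) := a gap of \(\F\cup\Lr\);
   REPEAT
      IF \(X\cup{g}\) is not supported for some support \(g\not\sse{X}\)
         THEN \(X\) := \(X\cup{g}\)
      ELSIF \((\F\cup\Lr)/X\) has a gap \(Y\) in the contraction by \(X\)
         THEN \(X\) := \(X\cup{Y}\)
      END
   UNTIL \(X\) is unchanged;
   insert \(\rho(X)\) into \(\Lr\)
END
\end{alltt}

\begin{theorem}\label{thm:general}
Consider a support system of rank $k\geq2$ and a set $\F$ of valid rules. The algorithm terminates, and $\Lr$ has then the least cardinality among the sets $\Lr'$ of valid rules for which $\F\cup\Lr'$ has no gap. For fixed $k$, after $i$ insertions the next insertion or the termination takes place within time $O\big((n+m)^{k+2}(i+|\F|+1)^{2k-2}\big)$.
\end{theorem}
\begin{proof}
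Let $X_1,X_2,\ldots$ be the sets whose rules are inserted, and put $\R_i:=\F\cup\{\rho(X_1),\ldots,\rho(X_i)\}$. By Lemma~\ref{lem:maximal}, $X_i$ is a maximal gap of $\R_{i-1}$. It violates $\rho(X_i)$, so the sets $X_i$ are distinct and the algorithm terminates. All inserted rules are valid, and upon termination $\F\cup\Lr$ has no gap.

Take a set $\Lr'$ as in the statement. Each $X_i$ is closed under $\F$ and is not supported, so it violates a rule of $\Lr'$. It suffices to show that no valid rule $\rl{P}{Q}$ is violated by both $X_i$ and $X_j$, where $i<j$.

Suppose otherwise. Then $X_i\cup X_j$ violates $\rl{P}{Q}$, so it is not supported. Both $X_i$ and $X_j$ are closed under $\R_{i-1}$, so their union is a gap of $\R_{i-1}$. By the maximality of $X_i$ we get $X_j\sse X_i$. But $X_j$ does not violate $\rho(X_i)$, so $X_j\sse\core(X_i)$. Consequently $\core(X_i)$ meets $Q$. It also misses $P$, because $X_i$ does. So a supported set violates a valid rule, which is a contradiction.

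For the time bound note that $X$ grows at most $n$ times. Each round inspects $m$ supports, in time $O(n+m)$ each, and calls \textsc{Gap Detection} at most once, with at most $i+|\F|$ rules. Now use Theorem~\ref{thm:test}.
\end{proof}

Taking $\F:=\F_C$ we obtain our main result.

\begin{theorem}\label{thm:main}
Fix $k\geq 2$. Given a constraint $C$ of arity $k$, with $n$ values and $m$ tuples, the \textsc{Smallest Rule Set Generation} algorithm produces a complete set of exactly $\opt(C)$ membership rules in time
\[
O\big((n+m)^{k+2}\,(\opt(C)+1)^{2k-1}\big).
\]
Moreover, for each $i\geq1$ it produces $i$ rules or terminates within time $O\big((n+m)^{k+2}\,i^{2k-1}\big)$. \HB
\end{theorem}

So a user who is willing to accept $b$ rules can stop the algorithm at the rule number $b+1$. In time polynomial in $n+m+b$ this gives either a smallest solver or a proof that every solver has more than $b$ rules. When $k$ is a part of the input, the same analysis gives the running time $(n+m+\opt(C))^{O(k)}$.

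\section{The Role of the Arity}
\label{sec:arity}

We now show that the arity has to appear in the exponent. By a \emph{generator} we mean an algorithm that returns for a given constraint some complete set of rules, not necessarily a smallest one. Lower bounds for testing carry over to generators in the usual way.

\begin{note}\label{not:clock}
Suppose that on some class of constraints a generator runs in time $c\,(n+m+\opt(C))^{e}$, for constants $c$ and $e$. Then on this class completeness of $s$ valid rules can be decided in time $O\big((n+m+s)^{a(e+1)}\big)$, where $a$ is an absolute constant.
\end{note}
\begin{proof}
Run the generator for $c\,(n+m+s)^{\lceil e\rceil}$ steps. If it does not halt, then $\opt(C)>s$ and the given set $\R$ is not complete. If it returns $\R'$, apply Note~\ref{not:gaps}.iii to $\R\cup\F_C$ and $\R'\cup\F_C$.
\end{proof}

Both reductions below use a grid of auxiliary values and one distinguished value. Such a grid also underlies the reduction of Babin \cite{Bab26} for general Horn theories. Here it has to be realized by a table, first with Boolean domains and then with a small arity.

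\subsection{Unbounded Arity}

\begin{theorem}\label{thm:boolean}
For Boolean constraints of unbounded arity, given as tables, deciding whether a set of valid equality rules is complete is coNP-complete. Unless $\mathrm{P}=\mathrm{NP}$, no generator for these constraints runs in time polynomial in $n+m+\opt(C)$.
\end{theorem}
\begin{proof}
A gap certifies incompleteness, so the problem is in coNP. By Note~\ref{not:clock} it remains to prove hardness.

Let $\varphi$ be a formula with the clauses $K_1,\ldots,K_q$ and the variables $p_1,\ldots,p_r$, in which each clause has at most three literals and each variable occurs at most three times. Satisfiability of such formulas is NP-complete \cite{Tov84}. We may assume that $q\geq1$ and, by adding unused variables, that $r\geq 6$.

The constraint has a Boolean variable $z$, a Boolean variable $\ell$ for each of the $2r$ literals $\ell$, and Boolean variables $t_{j,c}$ for $j\in[1..r]$ and $c\in[1..q]$. We describe a tuple by its variables with the value $1$. The table consists of the all-zero tuple and the tuples
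\[
\begin{array}{lll}
A_{c,\ell}: & \ell,\ t_{1,c},\ldots,t_{r,c} & \mbox{for $c\in[1..q]$ and $\ell\in K_c$},\\
B_j: & z,\ p_j,\ \neg p_j,\ t_{j,1},\ldots,t_{j,q}\quad & \mbox{for $j\in[1..r]$}.
\end{array}
\]
Each variable other than $z$ equals $1$ in at most four tuples.

Let $\R$ consist of all valid equality rules with one conclusion and at most five conditions, which we call \emph{short}, and of the following valid rules, for all $c$ and $j$:
\begin{align}
t_{1,c}=0,\ldots,t_{r,c}=0 &\ \ra\ z\neq 1, \label{eq:b1}\\
z=1,\ t_{i,c}=0 \mbox{ for all } i\neq j &\ \ra\ t_{j,c}\neq 0. \label{eq:b2}
\end{align}
The table and $\R$ can be built in polynomial time. We show that $\R$ is incomplete iff $\varphi$ is satisfiable.

($\Leftarrow$) Take a satisfying assignment and a true literal $\ell_c$ in each clause $K_c$. Let $X$ be the union of the all-zero tuple, the tuples $A_{c,\ell_c}$ and $\{(z,1)\}$. It includes no $B_j$, so $X-\core(X)=\{(z,1)\}$. Hence a rule of $\R$ violated by $X$ has the conclusion $z\neq1$. The only equalities that hold in $X$ have the form $\ell=0$, for a literal $\ell$, and each of them excludes just one of the $r\geq 6$ tuples $B_j$. So $X$ violates neither a short rule nor a rule (\ref{eq:b1}), and $\R$ is incomplete.

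($\Rightarrow$) Let $X$ be a proper closed state that is not arc consistent. Since the domains are Boolean, each tuple not included in $X$ falsifies an equality that holds in $X$. This has two consequences for each variable $v\neq z$.
\begin{enumerate}
\item[(a)] \emph{If $(v,1)\in X$, then $(v,1)\in\core(X)$.} Otherwise choose such an equality for each of the at most four tuples with $v=1$. These equalities form the premise of a short rule with the conclusion $v\neq1$, which $X$ violates.
\item[(b)] \emph{$(v,0)\in X$.} Otherwise $v=1$ holds in $X$. Take $(y,a)\in X-\core(X)$ and choose such an equality for each tuple with $v=1$ and $y=a$. Together with $v=1$ they form the premise of a short rule with the conclusion $y\neq a$, which $X$ violates.
\end{enumerate}

We claim that $(z,1)\in X-\core(X)$. Suppose not. Then by (a) some value $(y,0)$ lies in $X-\core(X)$. So $X$ does not include the all-zero tuple, and by (b) we have $X[z]=\{1\}$ and $y\neq z$. Thus $X$ includes some $B_j$, and only tuples of this kind. It includes just one of them, since of any two at least one has $y=0$. By (a), $t_{i,1}=0$ holds in $X$ for all $i\neq j$. By (b), $X$ then violates a rule (\ref{eq:b2}). This proves the claim.

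So $X$ contains $(z,1)$ and includes no $B_j$. By (\ref{eq:b1}), for each $c$ it contains some value $(t_{j,c},1)$, and by (a) it includes some tuple $A_{c,\ell_c}$. Hence it contains all values $(t_{j,c},1)$. If two of the literals $\ell_c$ were $p_j$ and $\neg p_j$, then by (b) $X$ would include $B_j$. So the literals $\ell_1,\ldots,\ell_q$ can be made true together, and $\varphi$ is satisfiable.
\end{proof}

\subsection{Fixed Arity}

We use the Exponential Time Hypothesis (ETH) in the following form, equivalent to the usual one by the results of \cite{IPZ01}: for some $\delta>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{\delta M})$.

\begin{theorem}\label{thm:eth}
Assume ETH. There is $\varepsilon>0$ such that for all sufficiently large $k$ no generator for the constraints of arity $k$ runs in time $O\big((n+m+\opt(C))^{\varepsilon k}\big)$.
\end{theorem}
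\begin{proof}
Fix $k\geq 6$ and put $q:=k-3$. Below, the constants hidden in the $O$-notation may depend on $k$. Split the $M$ clauses of a 3-CNF formula $\varphi$ into $q$ groups of at most $\lceil M/q\rceil$ clauses, indexed by the set $\mathbb{Z}_q$ of integers modulo $q$. The set $\mathit{Var}_c$ of the variables of group $c$ has at most $h:=3\lceil M/q\rceil$ elements.

Let $E_c$ be the set of assignments to $\mathit{Var}_c$ that satisfy group $c$. We may assume that it is non-empty. Let $E$ be the disjoint union of the sets $E_c$. Two members of $E$ \emph{conflict} if they assign different truth values to some variable.

\medskip
\noindent\emph{The constraint.} Its variables are $x$ and $y$ with the domain $E$, $z$ with the domain $\mathbb{Z}_q\cup\{\star\}$, and $u_i$, for $i\in\mathbb{Z}_q$, with the domain $\mathbb{Z}_q$. For all $c,j\in\mathbb{Z}_q$ it has the following tuples:
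\[
\begin{array}{|l|c|c|c|c|l|}\hline
 & x & y & z & u_i & \\ \hline\hline
\mbox{tuples of column } c & \beta & \beta' & c & i+c & \beta,\beta'\in E_c\\
\mbox{tuples of row } j & \beta & \beta' & \star & j & \beta\in E_j,\ \beta'\in E,\ \mbox{$\beta$ and $\beta'$ conflict}\\ \hline
\end{array}
\]
So the value $(u_i,j)$ occurs only in row $j$ and in column $j-i$. Let $L$ be the set of all values of $z$ and of the variables $u_i$. Its size depends only on $k$. All tuples of a given column or row have the same part in $L$.

\medskip
\noindent\emph{The rules.} We first construct $O(3^h)$ valid rules that take care of all values except $(z,\star)$. Consider a state $X$ and a value $v\in X-\core(X)$ different from $(z,\star)$. We define a set $P$ that misses $X$ and meets every tuple containing $v$. Then $\rl{P}{\{v\}}$ is valid and $X$ violates it. We start with $P:=L-X$, so that only the tuples whose part in $L$ is included in $X$ remain to be met.

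Suppose that $v\notin L$. Each remaining tuple that contains $v$ has exactly one other value outside $L$, and this value is not in $X$. Add all these values to $P$. The resulting set is determined by $v$ and $X\cap L$.

Suppose that $v\in L$. Then $v$ occurs in the tuples of one column $c$ and of at most one row $j$.
\begin{itemize}
\item If the tuples of column $c$ remain, then $X$ misses $\{x\}\times E_c$ or $\{y\}\times E_c$. Add such a set to $P$.
\item If the tuples of row $j$ remain, then no member of $X[x]\cap E_j$ conflicts with a member of $X[y]$. If $X[x]\cap E_j$ is empty, add $\{x\}\times E_j$ to $P$. Otherwise let $\gamma$ be the common part of all assignments in $X[x]\cap E_j$. Add to $P$ the values $(x,\beta)$ such that $\beta\in E_j$ does not extend $\gamma$, and the values $(y,\beta')$ such that the restriction of $\beta'$ to $\mathit{Var}_j$ is not a part of $\gamma$.
\end{itemize}
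In the last case the added values are not in $X$. This is clear for $(x,\beta)$, and each added $\beta'$ conflicts with some member of $X[x]\cap E_j$. Moreover, they meet each tuple of row $j$, since two assignments $\beta\in E_j$ and $\beta'\in E$ for which neither value was added do not conflict.

There are at most $3^h$ partial assignments $\gamma$. So by going through all choices made above, and keeping the valid rules, we obtain a set $\R_0$ of $O(3^h)$ rules, none of which removes $(z,\star)$, such that
\begin{equation}\label{eq:star}
X-\core(X)\sse\{(z,\star)\}\quad\mbox{for every $X$ closed under $\R_0$.}
\end{equation}
Let $\R$ be $\R_0$ together with the rules
\begin{equation}\label{eq:col}
u_i\neq i+c \mbox{ for all } i\in\mathbb{Z}_q\ \ra\ z\neq\star \qquad (c\in\mathbb{Z}_q).
\end{equation}
They are valid, since a tuple of row $j$ has $u_i=i+c$ for $i=j-c$.

\medskip
\noindent\emph{$\R$ is incomplete iff $\varphi$ is satisfiable.} Take a satisfying assignment and let $\alpha_c\in E_c$ be its restrictions. Let $X$ consist of $(z,\star)$ and, for each $c$, the values of the tuple of column $c$ with $x=y=\alpha_c$. No row tuple is included in $X$, so $X-\core(X)=\{(z,\star)\}$. Thus $X$ is closed under $\R_0$. It includes $L$, so it is also closed under the rules (\ref{eq:col}). Hence $\R$ is incomplete.

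Conversely, let $X$ be closed under $\R$ and not arc consistent. By (\ref{eq:star}) it contains $(z,\star)$ and includes no row tuple. By (\ref{eq:col}), for each $c$ it contains some value $(u_i,i+c)$. By (\ref{eq:star}) it then includes a tuple of column $c$, say with $x=\beta_c$ and $y=\beta'_c$. So $L\sse X$. As no row tuple is included in $X$, no $\beta_j$ conflicts with any $\beta'_c$. In particular $\beta_c=\beta'_c$. Hence the assignments $\beta_c$ agree with each other and together satisfy $\varphi$.

\medskip
\noindent\emph{The running time.} We have $n+m+|\R|=O(4^h)$, and the construction takes time bounded by a polynomial in $4^h$ whose degree does not depend on $k$. By Note~\ref{not:clock}, a generator with the exponent $\varepsilon k$ would let us decide satisfiability of $\varphi$ in time $O(2^{b(\varepsilon k+1)h})$, for an absolute constant $b$. Since $k\leq 2q$,
\[
b(\varepsilon k+1)h\leq\Big(6b\varepsilon+\frac{3b}{q}\Big)M+O(1).
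\]
For $\varepsilon:=\delta/(12b)$ and $q\geq 6b/\delta$ this contradicts ETH.
\end{proof}

\section{Applications}
\label{sec:applications}

\subsection{Non-redundant Sets of Minimal Rules}

The rules $\rho(X)$ can have several conclusions, whose variables may also occur in the premise. If the format of \cite{AM01} is required, we lose at most a factor of $n$. Call a complete set \emph{non-redundant} if none of its proper subsets is complete.

\begin{theorem}\label{thm:minimal}
Fix $k\geq 2$. For a non-empty constraint $C$ of arity $k$, a complete, non-redundant set of at most $n\cdot\opt(C)$ minimal rules can be generated in time polynomial in $n+m+\opt(C)$.
\end{theorem}
\begin{proof}
For a state $I$ and $(y,a)\in I-\core(I)$ let $r(I,y,a)$ be the rule with the conditions $x\in I[x]$, for all variables $x\neq y$, and the conclusion $y\neq a$. It is valid. We replace each rule $\rho(X)$ produced in Theorem~\ref{thm:main} by at most $n$ rules of this form.

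If $X$ includes a tuple, we take the rules $r(X,y,a)$ with $(y,a)\in X-\core(X)$. That tuple satisfies their premises.

Otherwise we extend $X$ greedily to a maximal state $I$ that includes no tuple. As $C$ is non-empty, some value $(y,b)$ is not in $I$. We take the rules $r(I,y,a)$ with $a\in I[y]$. The state $I\cup\{(y,b)\}$ includes a tuple, and this tuple satisfies their premise.

In both cases a proper state that violates $\rho(X)$ violates one of the new rules, so the set stays complete. Next we add elements to the sets in the premises as long as the rules stay valid. This makes the rules minimal and preserves completeness. Finally we inspect the rules one by one and delete a rule if the remaining set is complete, which we test by Note~\ref{not:gaps}.iii.
\end{proof}

This is the kind of set that is obtained by generating all minimal rules and pruning them. The exponentially long intermediate list of Section~\ref{sec:example} is no longer needed.

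\subsection{Horn Theories and Implicational Bases}

Let $\mathcal{M}$ be a family of subsets of $V$, viewed as a list of truth assignments or as the rows of a formal context. For $P\sse V$ let $\mathit{cl}(P)$ be the intersection of the members of $\mathcal{M}$ that include $P$, the empty intersection being $V$. A set $N$ \emph{respects} an implication $P\ra Q$ if $P\sse N$ implies $Q\sse N$. A set of implications is a \emph{basis} of $\mathcal{M}$ if the sets that respect it are exactly the intersections of members of $\mathcal{M}$. In logical terms, a basis is a definite Horn theory whose models are generated by $\mathcal{M}$.

A set $P$ is \emph{pseudo-closed} if $P\neq\mathit{cl}(P)$ and $\mathit{cl}(P')\sse P$ for each pseudo-closed proper subset $P'$ of $P$. The implications $P\ra\mathit{cl}(P)$ with $P$ pseudo-closed form the \emph{Duquenne--Guigues basis} \cite{GD86}, which has the least possible number of implications.

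\begin{theorem}\label{thm:horn}
Fix $k\geq 2$.
\begin{enumerate}
\item[(i)] If each member of $\mathcal{M}$ omits at most $k$ elements of $V$, then one can decide in polynomial time whether a given set of implications is a basis of $\mathcal{M}$.
\item[(ii)] Under the same assumption the Duquenne--Guigues basis of $\mathcal{M}$ can be enumerated in incremental polynomial time.
\item[(iii)] Given only a set of implications, one can decide in polynomial time whether all its meet-irreducible models omit at most $k$ elements.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the complements of the members of $\mathcal{M}$ as supports and read $P\ra Q$ as the rule $\rl{P}{Q}$. Then $N$ respects $P\ra Q$ iff $V-N$ does not violate $\rl{P}{Q}$, and $\mathit{cl}(N)=V-\core(V-N)$. So a basis is the same as a set of valid rules without gaps, and (i) follows from Theorem~\ref{thm:test}.

For (ii) apply Theorem~\ref{thm:general} with $\F:=\emptyset$. In each round the algorithm finds a minimal set $P$ with $P\neq\mathit{cl}(P)$ that respects the earlier implications, and inserts a rule equivalent to $P\ra\mathit{cl}(P)$. Assume inductively that the earlier premises are pseudo-closed. By definition, every pseudo-closed set not yet found respects the earlier implications. So by minimality all pseudo-closed proper subsets $P'$ of $P$ were found earlier, and $\mathit{cl}(P')\sse P$ holds for them. Thus $P$ is pseudo-closed. For the same reason the algorithm does not stop before all pseudo-closed sets are found.

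For (iii) let $\mathcal{M}$ consist of all models that omit at most $k$ elements. There are $O(n^k)$ candidates. A family of models generates all models by intersection iff it contains the meet-irreducible ones, so it remains to apply (i).
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{Generation of Rules}

After \cite{AM01}, more compact sets of rules were sought mainly through a richer syntax. Ringeissen and Monfroy \cite{RM00} introduced parameters, and Abdennadher and Rigotti \cite{AR00} allowed equalities between variables and several constraints in one rule. Brand and Apt \cite{BA05} kept the membership rules and removed the redundant ones after the generation. Our test for deleting a rule in Theorem~\ref{thm:minimal} is essentially theirs. As far as we know, for none of these methods has the running time been bounded in terms of the smallest complete set.

For Boolean constraints, complete sets of rules are closely related to propagation complete CNF formulas. Brain et al.\ \cite{BHKM16} generate such formulas automatically. Babka et al.\ \cite{BBC13} proved that recognizing them is coNP-complete when only the formula is given. In Theorem~\ref{thm:boolean} the list of all solutions is given as well.

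With auxiliary variables the situation is different. One new variable for each tuple gives a polynomial encoding on which unit propagation enforces arc consistency \cite{Bac07}. The rules considered here and in \cite{AM01} keep no information other than the current domains.

\subsection{Horn Theories and Closure Systems}

Khardon \cite{Kha95} related the translation between Horn formulas and characteristic models to the test of completeness, and Babin \cite{Bab26} proved that this test is coNP-complete. In our terminology, the supports in his construction are of unbounded size. Theorem~\ref{thm:horn} shows that this is unavoidable unless $\mathrm{P}=\mathrm{NP}$.

Efficient translations were known for modular lattices \cite{Wil00}, for $k$-meet-semidistributive lattices \cite{BMN17}, and for subclasses of acyclic convex geometries \cite{DNV21,DOV25}; see \cite{DOV25} for a recent account. These results restrict the shape of the lattice or of the basis. We restrict only the size of the supports. As the first constraint of Section~\ref{sec:example} shows, a ternary table can have cyclic dependencies, arbitrarily large premises and values that lie in arbitrarily many tuples.

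The principle of repeatedly adding the implication of a minimal unexplained set is classical in formal concept analysis \cite{GD86,GW99}, also in the presence of background implications \cite{Stu96}. The proof of minimum cardinality in Theorem~\ref{thm:general} is a version of the known argument. What we add is that such a set can be found in polynomial time when the rank is fixed (Theorem~\ref{thm:witness} and Lemma~\ref{lem:maximal}).

\subsection{Hypergraph Transversals}

Take a hypergraph with edges of size at most $k-1$ and a new element $z$. Let the supports be the singletons of the vertices and the sets $e\cup\{z\}$, where $e$ is an edge. Then the premises produced by our algorithm are the minimal transversals of the hypergraph. So Theorem~\ref{thm:general} generalizes the theorem of Eiter and Gottlob \cite{EG95} that these can be enumerated in incremental polynomial time when the edges have bounded size.

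Our test sets have the shape of the sets in the subtransversal criterion of Boros, Gurvich and Hammer \cite{BGH98}, and Theorem~\ref{thm:witness} plays the role of the conformality criterion of Berge and Duchet \cite{BD75}. Both criteria are discussed in \cite{Sch26}. In that special case only $z$ can be unsupported, and no rule triggers another. Lemma~\ref{lem:chain} handles the interaction between the rules. Its bookkeeping is borrowed from the path-based search for strongly connected components \cite{Gab00}.

Building on \cite{KKW26}, Mary \cite{Mar26} proved under ETH that for transversal enumeration the exponent must grow linearly with the size of the edges. This already yields such a bound for general support systems. Those systems need not be tables, whose supports contain exactly one value of each of $k$ variables, so Theorem~\ref{thm:eth} required a separate reduction.

\section{Conclusions}
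\label{sec:conclusions}

We asked whether a small rule-based solver for a table can be found quickly whenever it exists. For every fixed arity it can, and one even finds a solver with the fewest membership rules, counting a rule with several conclusions once. The price is an exponent linear in the arity. It is necessary under ETH, and for unbounded arity no output-polynomial generator exists unless $\mathrm{P}=\mathrm{NP}$.

These are results about worst-case complexity. We have not implemented the algorithm, and a literal implementation would be slow, since for ternary constraints the bound is $O((n+m)^5(\opt(C)+1)^5)$. It would be interesting to know whether in this case the rules can be generated with polynomial delay. Also, when each conclusion is counted separately, Theorem~\ref{thm:minimal} approximates the smallest set only within a factor of $n$, and we leave open how far this factor can be reduced for fixed arity.

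\end{document}
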